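Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The minimal cost of selective genotyping on a dense map: one round, several rounds and sequential designs

The AdaptSgenoLasso of Rabier and Delmas rests on a design in which the phenotype of an individual decides which markers are typed. We determine how far such designs can be improved. We consider a backcross under Haldane's model, with Gaussian noise and $K$ equally spaced, error-free markers on a chromosome of fixed length $T$. The genes lie on markers. A design must keep a fixed fraction $\kappa$ of the Fisher information at the null hypothesis, for every combination of gene effects.

Let $\gamma$ be the proportion of individuals that classical selective genotyping needs for this purpose. With one round of genotyping, the minimal mean number of genotypes per individual is exactly $\gamma K$, so varying the selection along the genome brings no gain under this criterion. With a fixed number $R\ge2$ of rounds, the minimum is $\gamma RT^{1-1/R}K^{1/R}+O(1)$. With unlimited rounds, it is
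$$T\Big\{\gamma\log_2K+2D\sqrt{\log_2K}-\tfrac{\gamma}{2}\log_2\log_2K\Big\}+O(1)$$
for an explicit constant $D$. This last cost is attained with an initial marker density that varies with the phenotype.

Keywords: Selective Genotyping, Optimal Design, Fisher Information, Quantitative Trait Locus, Sequential Search, Poisson Process

AMS Subject Classification: Primary 62K05; 62L05; 62P10

## 1. Motivation

Individuals with extreme phenotypes carry most of the information about a Quantitative Trait Locus (QTL). Classical selective genotyping [3, 7, 8] exploits this fact by typing these individuals at all markers and the others at none.

Rabier and Delmas [11] proposed a more flexible design as the basis of their AdaptSgenoLasso. The most extreme individuals are typed on a dense map, and the moderately extreme ones on a sparse map. We call this the *two-map design*. Counting one unit of cost per genotype, they gave a condition under which it beats the classical design ([11], Lemma 4.4). They also found that its efficiency, unlike that of the classical design, depends on the effects and locations of the QTLs ([11], Theorem 4.2).

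These effects and locations are unknown when the experiment is planned. We therefore ask how many genotypes are needed to guarantee a given efficiency whatever the QTLs, when the markers may be chosen freely for each individual.

The answer depends on whether the choice may use genotypes that have already been observed. If it may not, no number of maps improves on the classical design. If it may, the cost falls from order $K$ to order $\sqrt K$ with one extra round, and to order $\log K$ with unlimited rounds. We find each minimal cost up to a bounded number of genotypes per individual. On a map of 10,001 markers studied in [11], 75 genotypes per individual give a better guarantee than a two-map design that uses about 3,000.

## 2. Model

We keep the model of [11]. The chromosome is the segment $[0,T]$, in Morgans. The crossovers form a standard Poisson process $\Pi$. The genome $X(\cdot)$ starts from an independent random sign and changes sign at each crossover.

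The markers are at $t_k=(k-1)h$, $k=1,\dots,K$, with $h=T/(K-1)$. The intervals $[t_k,t_{k+1}]$ are called *elementary*. The vector $\vec X=(X(t_1),\dots,X(t_K))'$ has covariance matrix $\Sigma$, with $\Sigma_{kk'}=e^{-2|t_k-t_{k'}|}$. A set of length $d$ contains an odd or an even number of crossovers with respective probabilities
$$r(d)=e^{-d}\sinh d,\qquad \bar r(d)=e^{-d}\cosh d .$$

As in Sections 6 and 7 of [11], the QTLs lie on markers:
$$Y=\mu+q'\vec X+\sigma\varepsilon,\qquad q\in\mathbb R^K,$$
where $\varepsilon$ is standard normal and independent of the genome. There are $n$ independent individuals. We regard $\mu$ and $\sigma$ as known and set $Z=(Y-\mu)/\sigma$. Expectations are taken under $\mathcal H_0:q=0$, so that $Z$ is standard normal and independent of the genome.

A *design* starts from the $n$ phenotypes and an independent random seed. In each *round*, it selects a set of pairs (individual, marker), and these genotypes are read without error. The selection is any measurable function of the phenotypes, the seed and all genotypes read in earlier rounds. The *cost* $c$ is the expected number of genotypes divided by $n$. As in [11], phenotyping is free and genotypes are paid for one by one. Platforms with a flat price per individual are not covered.

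A design is *individual* if it applies one rule to each individual separately, using only that individual's data. Our lower bounds cover all designs, and the designs that attain them are individual.

Let $\varphi$ be the standard normal density and $z_\alpha$ its upper $\alpha$-quantile. We write
$$A(\gamma)=\mathrm E\big[Z^21_{|Z|>z_{\gamma/2}}\big]=\gamma+2z_{\gamma/2}\,\varphi(z_{\gamma/2}).$$
This is an increasing bijection of $[0,1]$, with derivative $z_{\gamma/2}^2$. The symmetric two-map design with proportions $\gamma_1\le\gamma_2$ types all markers when $|Z|>z_{\gamma_1/2}$, and a fixed proper subset of them when $z_{\gamma_2/2}<|Z|\le z_{\gamma_1/2}$.

## 3. Outline

### 3.1. *Preliminaries*

Darvasi and Soller optimized the selected proportion [3] and the marker spacing [4] for detecting linkage. Rabier [10] showed that classical symmetric selection has efficiency $A(\gamma)$ at a marker.

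The closest work on information is that of Sen, Satagopan and Churchill [14]. They expressed the information at one locus, for any genotyping strategy, through the squared phenotype and the uncertainty about the genotype. They then studied the trade-off between cost, selected proportion and marker density. Lemma 4.1 below is a matrix form of their formula. Selective genotyping with several loci is evaluated in [13].

Typing extra markers only in recombinant individuals is also a known idea. The closest design is the selective recombinant genotyping of Ronin et al. [12], which uses two rounds of genotyping on a target interval and was assessed by simulation.

Costs of order $K^{1/R}$ are familiar from multistage group testing [9], including testing with interval queries [1]. There the aim is to identify all positive items, and a negative test clears a group. Here the aim is to bound an information matrix from below, and two equal genotypes can hide a double crossover. These hidden crossovers produce the term in $\sqrt{\log K}$.

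To our knowledge, a minimal cost over all genotyping designs has not been obtained before. Our proofs borrow two classical devices: Kiefer's use of the trace of an information matrix [6], and the entropy bound for prefix codes [2].

### 3.2. *Roadmap*

Section 4 defines the criterion and gives the minimal costs, in Theorem 4.2 for one round and in Theorem 4.3, our main result, for several rounds. Section 5 describes the optimal designs and shows that the AdaptSgenoLasso can be run on them. Section 6 gives a numerical illustration. The proofs occupy Sections 7 to 10.

## 4. Some theoretical results

### 4.1. *Score, Fisher information and guaranteed efficiency*

Let $\mathcal F$ be the $\sigma$-field of all observed data, and let $\vec M_j=\mathrm E[\vec X_j\mid\mathcal F]$.

**Lemma 4.1:** *For any design, the score for $q$ at $q=0$ is $\sigma^{-1}\sum_jZ_j\vec M_j$. The Fisher information is $nJ/\sigma^2$, where*
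$$J=\frac1n\sum_{j=1}^n\mathrm E\big[Z_j^2\,\vec M_j\vec M_j'\big].$$

With complete data, $J=\Sigma$. The efficiency in a direction $a\neq0$ is therefore $a'Ja/a'\Sigma a$. For an individual design, with $K$ fixed and $n\to\infty$, this is the Asymptotic Relative Efficiency of the best test against $q=a/\sqrt n$. For a single QTL on a marker, tested at its own location, it agrees with Theorem 4.2 of [11].

The *guaranteed efficiency* of a design is the minimum of this ratio over $a$. It is at least $\kappa$ exactly when $J\succeq\kappa\Sigma$, that is, when $J-\kappa\Sigma$ is positive semidefinite. We define
$$c_R(\kappa)=\inf\{c:\ \text{the design has at most $R$ rounds and }J\succeq\kappa\Sigma\},$$
and we write $c_\infty(\kappa)$ when the number of rounds is unrestricted. None of our bounds depends on $n$.

### 4.2. *Designs with one round*

**Theorem 4.2:** *A one-round design of cost $\gamma K$, with $0<\gamma<1$, has guaranteed efficiency at most $A(\gamma)$. Equality holds if and only if, almost surely, it types all markers when $|Z_j|>z_{\gamma/2}$ and none otherwise. Hence $c_1(\kappa)=A^{-1}(\kappa)K$ for $0<\kappa<1$.*

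*For the symmetric two-map design with $K_2$ sparse markers, $\Sigma^{-1}J$ has $K_2$ eigenvalues equal to $A(\gamma_2)$ and $K-K_2$ eigenvalues equal to $A(\gamma_1)$.*

Section 7 contains the proof. The sparse map thus raises $K_2$ eigenvalues and leaves the guarantee unchanged. This is consistent with Lemma 4.4 of [11], which compares designs for a given configuration of QTLs.

### 4.3. *Main result on designs with several rounds*

Given $\kappa\in(0,1)$, we set
$$\gamma=A^{-1}(\kappa),\qquad z=z_{\gamma/2},\qquad s=\big(Z^2/z^2-1\big)_+^{1/2},\qquad D=\mathrm E[s],\qquad L=\log_2K .$$
Note that $\mathrm E[s^2]=\kappa/z^2-\gamma$.

**Theorem 4.3:** *In the model of Section 2, fix $T>0$ and $\kappa\in(0,1)$, and let $K\to\infty$.*

*i) For each fixed $R\ge2$,*
$$c_R(\kappa)=\gamma\,R\,T^{1-1/R}K^{1/R}+O(1).$$

*ii) With an unrestricted number of rounds,*
$$c_\infty(\kappa)=T\Big\{\gamma L+2D\sqrt L-\frac\gamma2\log_2L\Big\}+O(1).$$

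*The bounds on the remainders depend only on $T$, $\kappa$ and, in i), $R$.*

The lower bounds are proved in Section 8 and the upper bounds in Section 10.

**Remark 1:** The lower bounds use only the weaker assumption $\operatorname{tr}(\Sigma^{-1}J)/K\ge\kappa$. This normalized trace is the average efficiency over the $K$ directions $e_1$ and $e_{k+1}-e^{-2h}e_k$, where $(e_k)$ is the canonical basis, because these directions are orthogonal for $\Sigma$. All but the first contrast one QTL at $t_{k+1}$ with one QTL at $t_k$. So the cost is already forced by the fine mapping of a single QTL, on average over its location.

### 4.4. *About the need for a map that varies with the phenotype*

The idea of [11], that more extreme individuals deserve more markers, becomes necessary at the second order.

**Corollary 4.4:** *In the setting of Theorem 4.3, consider designs that discard individual $j$ unless $Z_j$ lies in some Borel set. Suppose that all retained individuals undergo the same deterministic sequential search, based on their own genotypes only. If $J\succeq\kappa\Sigma$, then*
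$$c\ge T\Big\{\gamma L+2D_0\sqrt L-\frac\gamma2\log_2L\Big\}-O(1),\qquad\text{where } D_0=\sqrt{\gamma\,\mathrm E[s^2]}>D .$$

This is proved at the end of Section 8.

## 5. Introducing the optimal designs

### 5.1. *Nested searches*

The typed markers of an individual cut $[0,T]$ into *cells*. A cell with both ends typed is a *gap*. A gap is *concordant* if the genotypes at its ends are equal, and *discordant* otherwise.

A *nested search* first types a fixed grid containing $t_1$ and $t_K$. In each later round, it cuts every discordant gap that is not elementary, at one or more markers that depend only on that gap. It never cuts a concordant gap, and it stops when all discordant gaps are elementary.

Such a search misses some double crossovers. The next result bounds the resulting loss in all directions at once, uniformly in $K$ and $T$.

**Theorem 5.1:** *If all gaps of the initial grid have length at most $d$, then a nested search satisfies $\mathrm E[\vec M\vec M']\succeq e^{-d}\,\Sigma$.*

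Section 9 proves a slightly sharper form. The following designs attain the costs of Theorem 4.3.

- **With $R$ rounds.** Let $b=\lceil h^{-1/R}\rceil$. Select the extremes, in a proportion slightly larger than $\gamma$. Type every $b^{R-1}$th marker starting from $t_1$, together with $t_K$. In each later round, cut a discordant gap made of $\ell$ elementary intervals into $\min(b,\ell)$ parts, as evenly as possible.
- **With unlimited rounds.** When $|Z|>z$, type a grid of about $s\sqrt L$ markers per Morgan, then bisect the discordant gaps. A thin band of individuals just below the threshold is typed as well, as specified in Section 10.

### 5.2. *Consequence for the AdaptSgenoLasso*

**Corollary 5.2:** *Fix $K$ and a symmetric two-map design with $\gamma_1>0$ and information matrix $J^\circ$. Consider an individual design with $J\succeq J^\circ$. From its data and an independent Gaussian vector, one can compute a statistic that has the same limit law as the score vector $\vec S_n$ of [11], as $n\to\infty$, under every alternative $q=a/\sqrt n$. For a fixed tuning parameter, the AdaptSgenoLasso then has the same limit law under both designs.*

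By Theorem 4.2, $J^\circ\preceq A(\gamma_2)\Sigma$. For fixed $\gamma_2<1$, the hypothesis can therefore be met at cost $(\gamma_2T+o(1))\log_2K$. The two-map design itself costs at least $\gamma_1K$.

## 6. Numerical illustration

We take a setting from Table 2 of [11]: $T=10$, $K=10{,}001$, a sparse map of 41 markers, $\gamma_1=0.3$ and $\gamma_2=0.5$. Here $A(0.3)\approx0.7833$ and $A(0.5)\approx0.9287$.

Table 1 involves no simulation. The efficiencies come from Theorems 4.2 and 5.1. The costs use the fact that the mean number of discordant gaps is at most $T$ in each round.

Table 1. Cost and guaranteed efficiency ($T=10$, $K=10{,}001$).

| Design | Proportion typed | Rounds | Cost | Guaranteed efficiency |
|---|---|---|---|---|
| Two-map design | 0.5 | 1 | 3008.5 | 0.783 |
| Every 32nd marker, then fill discordant gaps | 0.5 | 2 | ≤ 312 | ≥ 0.899 |
| Every 100th marker, then cut in 10 twice | 0.5 | 3 | ≤ 141 | ≥ 0.840 |
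| Every 128th marker, then bisect | 0.5 | 8 | ≤ 75 | ≥ 0.817 |
| Every 64th marker, then bisect | 1 | 7 | ≤ 218 | ≥ 0.938 |

Since $0.938>A(0.5)$, the last design is more informative than the two-map design in every direction, and Corollary 5.2 applies to it.

## 7. Proof of Lemma 4.1 and of Theorem 4.2

### Preliminaries

Fix the phenotypes and the seed. The design produces a given possible list of questions and answers exactly when the genomes take the listed values at the listed markers. So, given $\mathcal F$, the genomes are independent, and each is conditioned on its typed markers as if these had been chosen in advance. The same holds after every round.

Given the data, the crossovers in different cells are therefore independent. In a gap they form a Poisson process conditioned on its parity, and in other cells they are unconditioned. Their conditional mean intensity is constant on each cell. For a cell of length $d$, it equals
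$$\lambda=\begin{cases}\tanh d&\text{in a concordant gap,}\\ \coth d&\text{in a discordant gap,}\\ 1&\text{otherwise.}\end{cases}\tag{1}$$
We will use the inequalities
$$\max(1,1/d)\le\coth d\le 1/d+\min(1,d).\tag{2}$$

Let $S$ be the set of typed markers of an individual, and let $Q=\vec M'\Sigma^{-1}\vec M$. If $S$ is empty, then $Q=0$. Otherwise, by the Markov property and symmetry, each entry of $\vec M$ is an odd function of at most two flanking signs. Such a function is linear. Hence $\vec M$ is the linear projection $\Sigma_{\cdot S}\Sigma_{SS}^{-1}\vec X_S$, and
$$Q=\vec X_S'\Sigma_{SS}^{-1}\vec X_S=1+\sum_{\text{concordant}}\tanh d+\sum_{\text{discordant}}\coth d.\tag{3}$$
To see the second equality, fix $S$. The first typed genotype and the variables
$$\frac{X(t+d)-e^{-2d}X(t)}{\sqrt{1-e^{-4d}}},\tag{4}$$
one for each gap $[t,t+d]$, form an orthonormal basis of the linear span of $\vec X_S$. The quadratic form is the sum of their squares.

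Last, let $p$ be any random variable with values in $[0,1]$. Since $1-Z^2/z^2=(1-Z^2/z^2)_+-s^2$ and $\kappa/z^2=\gamma+\mathrm E[s^2]$,
$$\mathrm E[p]=\gamma+\mathrm E[(1-p)s^2]+\mathrm E\big[p\,(1-Z^2/z^2)_+\big]+\frac{\mathrm E[Z^2p]-\kappa}{z^2}.\tag{5}$$

### 7.1. *Proof of Lemma 4.1*

The likelihood ratio of the observed data with respect to $\mathcal H_0$ is
$$\mathrm E\Big[\prod_j\exp\big\{Z_j\,q'\vec X_j/\sigma-(q'\vec X_j)^2/(2\sigma^2)\big\}\ \Big|\ \mathcal F\Big].$$
This conditional expectation is a finite sum, and differentiating it at $q=0$ gives the score. For $i\ne j$, conditional independence gives $\mathrm E[Z_iZ_j\vec M_i\vec M_j']=\mathrm E[Z_iZ_j\vec X_i\vec X_j']=0$. The formula for $J$ follows. ■

### 7.2. *Reduction to one genome*

Draw $j$ uniformly from $\{1,\dots,n\}$. Let $\omega$ consist of $j$, the phenotypes, the seed and all the other genomes. The genome of $j$ is independent of $\omega$. Given $\omega$, the design acts on this genome as a deterministic search, with no more rounds than the design.

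We drop the index $j$, write $N=\#S$ and set $\nu=\mathrm E[N\mid\omega]$. Then $Z$ is a function of $\omega$, and
$$c=\mathrm E[\nu],\qquad \operatorname{tr}(\Sigma^{-1}J)=\mathrm E[Z^2Q].\tag{6}$$

### 7.3. *Proof of Theorem 4.2*

With one round, $S$ is a function of $\omega$, so (3) gives $\mathrm E[Q\mid\omega]=N$. Put $p=N/K$ and $\kappa=A(\gamma)$, so that $\mathrm E[p]=\gamma$.

The guaranteed efficiency is the smallest eigenvalue of $\Sigma^{-1}J$. By (6), it is at most $\mathrm E[Z^2p]$. By (5), $\mathrm E[Z^2p]\le\kappa$, with equality only if $p=1_{|Z|>z}$ almost surely. Conversely, this choice of $p$ gives $J=A(\gamma)\Sigma$.

For the two-map design with sparse map $S$,
$$J=A(\gamma_1)\Sigma+\{A(\gamma_2)-A(\gamma_1)\}\,\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}\,.$$
The matrix $\Sigma^{-1}\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}$ is idempotent of rank $K_2$, which gives the eigenvalues. ■

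## 8. Proof of the lower bounds in Theorem 4.3

The proof has four parts:

1. a link between information and located crossovers;
2. the cost of locating crossovers in $R$ rounds;
3. the cost of locating them with unlimited rounds;
4. the allocation of the effort among phenotypes.

We assume throughout that $h\le1$ and $K\ge4$.

### 8.1. *Information and located crossovers*

Summing over the final gaps, define
$$W=\sum_{\text{discordant}}\frac hd,\qquad p=\frac{\mathrm E[W\mid\omega]}{T}.$$
Each discordant gap contains an elementary interval with an odd number of crossovers. Moreover, $r(h)=1/(1+\coth h)\le h/(1+h)$. Therefore
$$0\le p\le\frac1{1+h},\qquad 1-p\ge\frac h2.\tag{7}$$
By (2) and (3), $Q\le1+T+W/h$. If $J\succeq\kappa\Sigma$, then (6) gives
$$\mathrm E[Z^2p]\ge\kappa-(1+T)/K.\tag{8}$$
Together with (5), this yields
$$\mathrm E[p]\ge\gamma+\mathrm E[(1-p)s^2]-O(1/K).\tag{9}$$

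In Sections 8.2 and 8.3 we fix $\omega$. The search is then deterministic, and $\nu$ and $p$ are numbers.

### 8.2. *Study of a search with $R$ rounds*

**Lemma 8.1:** *Let $f(u)=R\{(1+u)^{1/R}-1\}$. Any search with at most $R$ rounds satisfies $\nu+1\ge p\,Tf(1/h)$.*

*Proof.* For $1\le i\le R$, let $u_i(x)$ be the reciprocal of the length of the cell containing $x$ after round $i$. Let $\lambda_i(x)$ be the intensity (1) of this cell. Set $u_0=0$ and $\lambda_0=1$. Then $u_i\ge u_{i-1}$, and $\lambda_i\le1+u_i$ by (2).

The function $u_i$ is determined by the answers of the first $i-1$ rounds. Conditioning on these answers,
$$\mathrm E\sum_{x\in\Pi}\frac{u_i(x)-u_{i-1}(x)}{1+u_{i-1}(x)}=\mathrm E\int_0^T\lambda_{i-1}\frac{u_i-u_{i-1}}{1+u_{i-1}}\,dx\le\mathrm E\int_0^T(u_i-u_{i-1})\,dx .$$
The integral of $u_R$ is the number of final cells, which is at most $N+1$. We sum over $i$ and apply the inequality of arithmetic and geometric means:
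$$\nu+1\ge\mathrm E\sum_{x\in\Pi}\sum_{i=1}^R\Big\{\frac{1+u_i(x)}{1+u_{i-1}(x)}-1\Big\}\ge\mathrm E\sum_{x\in\Pi}f(u_R(x))\ge\mathrm E\sum_{\text{discordant}}f(1/d).$$
The last step holds because each discordant gap contains a crossover. Since $f$ is concave with $f(0)=0$, we have $f(1/d)\ge(h/d)f(1/h)$ for $d\ge h$. ■

### 8.3. *Study of a search with unlimited rounds*

**Lemma 8.2:** *With $C=5T^2+12T+1$, any search satisfies*
$$\nu\ge T\Big\{p\,L+p\log_2(1-p)+\frac1{1-p}\Big\}-C .$$

*Proof.* We may suppose that the markers are typed one at a time. We split them into two groups, one paying for locating crossovers and the other for not missing them.

Put $\delta=1-p$, $\ell=\lceil\delta(K-1)\rceil$ and $\eta=\ell h$. By (7),
$$\eta\le\delta T+h\le(T+2)\delta.$$
Divide $[0,T]$ into *blocks*, each made of between $\ell$ and $2\ell-1$ consecutive elementary intervals. Call a block *occupied* if it contains a crossover. Let $N'$ be the number of typed markers interior to occupied blocks, and let $N''=N-N'$. Let $\Gamma=\#\Pi$.

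*Lower bound on $N'$.* Let $\mathcal G$ be generated by $X(0)$ and the numbers of crossovers in the blocks. Given $\mathcal G$, every genotype is known except those interior to occupied blocks. The $N'$ answers at the latter markers thus form a binary prefix code for the full list $\tau$ of questions and answers. The mean length of a prefix code is at least the entropy ([2], Theorem 5.3.1), so
$$\mathrm E[N']\ge\mathrm E\big[-\log_2\mathrm P(\tau\mid\mathcal G)\big].$$

Given $\mathcal G$, the crossovers are distributed as $\Gamma$ independent points, each with density at most $1/\eta$. A given list $\tau$ can occur only if each of its discordant gaps contains one of these points. A union bound over the assignments of distinct points to gaps gives
$$\mathrm P(\tau\mid\mathcal G)\le\prod_{\text{discordant},\ d\le\eta}\frac{\Gamma d}{\eta}.$$
There are at most $\Gamma$ discordant gaps. For $d\ge h$,
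$$\big(\log_2(\eta/d)\big)_+\ge\frac hd\log_2\frac\eta d=\frac hd\log_2\ell-\frac hd\log_2\frac dh\ge\frac hd\log_2\ell-1 .$$
Hence $-\log_2\mathrm P(\tau\mid\mathcal G)\ge W\log_2\ell-\Gamma-\Gamma\log_2\Gamma\ge W\log_2\ell-\Gamma^2$. Since $\log_2\ell\ge L-1+\log_2\delta$ and $\mathrm E[\Gamma^2]=T^2+T$,
$$\mathrm E[N']\ge pT(L+\log_2\delta)-T^2-2T.\tag{10}$$

*Lower bound on $N''$.* By (1),
$$\delta T=\mathrm E[\Gamma-W]=\mathrm E\sum_{\text{cells}}\Big(\lambda d-\frac hd\,1_{\text{discordant}}\Big).\tag{11}$$
All terms of the sum are nonnegative. Let $g(d)=d^2/(1+d)$. By (2), a concordant gap, or a cell that is not a gap, contributes at least $g(d)$. A discordant gap with $d\ge2h$ contributes at least $\max(1,d)-1/2\ge g(d)$.

Now remove the occupied blocks from $[0,T]$, and cut what remains at the typed markers. This leaves at most $N''+\Gamma+1$ pieces. Their lengths $y_i$ satisfy $T-2\eta\Gamma\le\sum y_i\le T$.

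Each piece lies in a final cell. That cell is not an elementary discordant gap, since such a gap lies in an occupied block. The function $g$ is increasing and superadditive, so (11) gives $\mathrm E\sum g(y_i)\le\delta T$. By the Cauchy–Schwarz inequality,
$$T^2(1-4\eta)\le\Big(\mathrm E\sum y_i\Big)^2\le\mathrm E\sum g(y_i)\cdot\mathrm E\sum(1+y_i)\le\delta T\,\big(\mathrm E[N'']+2T+1\big).$$
Using $\eta\le(T+2)\delta$, we obtain
$$\mathrm E[N'']\ge T/\delta-4T(T+2)-2T-1.\tag{12}$$
Adding (10) and (12) proves the lemma. ■

### 8.4. *Allocation among phenotypes*

For i), Lemma 8.1 and (9) give
$$c+1\ge Tf(1/h)\{\gamma-O(1/K)\}=\gamma RT^{1-1/R}K^{1/R}-O(1).$$

For ii), set
$$L'=L-\tfrac12\log_2L,\qquad\theta=1-L^{-1/2}.$$
We use $p\log_2y\le y$ with $y=1/\{(1-p)\sqrt L\}$. Lemma 8.2 then gives
$$\nu\ge T\Big\{pL'+\frac\theta{1-p}\Big\}-C.\tag{13}$$
Taking expectations and applying (9),
$$\frac cT\ge\gamma L'+\mathrm E\Big[(1-p)s^2L'+\frac{\theta}{1-p}\Big]-O(1)\ge\gamma L'+2D\sqrt{\theta L'}-O(1).$$
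Since $\sqrt{\theta L'}=\sqrt L-O(1)$, this is the required bound. ■

*Proof of Corollary 4.4.* Let $B$ be the Borel set and $\gamma_B=\mathrm P(Z\in B)$. Here $p=p_01_{Z\in B}$ for a constant $p_0<1$. Apply (5) to $1_{Z\in B}$, drop the two nonnegative terms, multiply by $p_0$ and use (8). This gives
$$\gamma_Bp_0\ge p_0\gamma+(1-p_0)\kappa/z^2-O(1/K)=\gamma+(1-p_0)\mathrm E[s^2]-O(1/K).$$
In particular, $\gamma_B\ge\gamma-O(1/K)$. By (13),
$$\frac cT\ge\gamma L'+(1-p_0)L'\,\mathrm E[s^2]+\frac{\gamma_B\theta}{1-p_0}-O(1)\ge\gamma L'+2D_0\sqrt L-O(1).$$
Finally, $D=\mathrm E[s1_{|Z|>z}]<D_0$ by the Cauchy–Schwarz inequality, which is strict because $s$ is not constant on $\{|Z|>z\}$. ■

## 9. Proof of Theorem 5.1 and of Corollary 5.2

### 9.1. *The conditional covariance within a gap*

Consider a fixed gap $[t,t+d]$ and two points $x\le y$ in it. The signs $X(t)X(x)$, $X(x)X(y)$ and $X(y)X(t+d)$ are independent. Let $\rho_1,\rho_2,\rho_3$ be their means, and let $\rho=\rho_1\rho_2\rho_3=e^{-2d}$.

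Condition on the two ends, and let $v=\pm1$ be their product. The conditional means of $X(t)X(x)$, $X(t)X(y)$ and $X(x)X(y)$ are respectively
$$\frac{\rho_1+v\rho_2\rho_3}{1+v\rho},\qquad\frac{\rho_1\rho_2+v\rho_3}{1+v\rho},\qquad\frac{\rho_2+v\rho_1\rho_3}{1+v\rho}.$$
The intensity (1) equals $(1-\rho^2)/(1+v\rho)^2$. It follows that
$$\operatorname{Cov}\big(X(x),X(y)\mid\text{ends}\big)=\frac{\rho_2(1-\rho_1^2)(1-\rho_3^2)}{(1+v\rho)^2}=\lambda\,\frac{\rho_2(1-\rho_1^2)(1-\rho_3^2)}{1-\rho^2}.$$
So the ends enter the conditional covariance only through the factor $\lambda$.

Let $H$ be a linear combination of the genotypes in the gap. Then $\operatorname{Var}(H\mid\text{ends})=\lambda V$ for a constant $V$. Since $\mathrm E[\lambda]=1$, we have $V=\mathrm E[\operatorname{Var}(H\mid\text{ends})]\le\operatorname{Var}(H)$. Thus
$$\operatorname{Var}(H\mid\text{ends})\le\lambda\operatorname{Var}(H).\tag{14}$$

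### 9.2. *Proof of Theorem 5.1*

Let $\xi_0=X(t_1)$, and for $1\le k<K$ let $\xi_k$ be the variable (4) for $[t_k,t_{k+1}]$. These variables are orthonormal. Any $H=a'\vec X$ can be written as $\sum_k\beta_k\xi_k$, with $\sum_k\beta_k^2=a'\Sigma a$.

At the end of a nested search, $\xi_0$ is known and all cells are gaps. The gaps are conditionally independent, and an elementary gap contains no unknown genotype. Let $\lambda^{(k)}$ be the intensity of the final gap containing $[t_k,t_{k+1}]$, and let $E_k$ be the event that this gap is elementary. Applying (14) in each gap,
$$\operatorname{Var}(H\mid\mathcal F)\le\sum_{k\ge1}\beta_k^2\,\lambda^{(k)}(1-1_{E_k}).\tag{15}$$
We have $\mathrm E[\lambda^{(k)}]=1$, because $h\lambda^{(k)}$ is the conditional mean number of crossovers in $[t_k,t_{k+1}]$.

The cutting rule defines a deterministic chain $I_0\supset I_1\supset\dots\supset I_w=[t_k,t_{k+1}]$, where $I_0$ is a gap of the initial grid. Put $d_i=|I_{i-1}|-|I_i|$.

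Suppose that $I_w$ contains an odd number of crossovers, and that each $I_{i-1}\setminus I_i$ contains an even number. Then every $I_i$ is discordant, so $I_w$ is a final discordant gap. Hence
$$\mathrm E\big[\lambda^{(k)}1_{E_k}\big]\ge\coth(h)\,r(h)\prod_{i=1}^w\bar r(d_i)\ge\pi_k,\qquad\text{where }\ \pi_k=e^{-|I_0|}\prod_{i=1}^w\cosh d_i .$$
Since $a'\mathrm E[\vec M\vec M']a=a'\Sigma a-\mathrm E[\operatorname{Var}(H\mid\mathcal F)]$, formula (15) gives
$$\mathrm E[\vec M\vec M']\succeq\big(\min_k\pi_k\big)\Sigma.\tag{16}$$
The theorem follows from $\pi_k\ge e^{-d}$. ■

### 9.3. *Proof of Corollary 5.2*

We use the standard randomization for comparing normal experiments [5]. Let $G_n=n^{-1/2}\sum_jZ_j\vec M_j$, a normalized sum of i.i.d. centered vectors. Under $\mathcal H_0$, the complete-data log likelihood ratio for $q=a/\sqrt n$ is
$$\frac1{\sigma\sqrt n}\sum_jZ_j\,a'\vec X_j-\frac{a'\Sigma a}{2\sigma^2}+o_P(1).$$
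Moreover, $\mathrm E[Z^2\vec M\vec X']=J$. By the central limit theorem and Le Cam's third lemma ([15], Example 6.7), $G_n$ converges in law to $\mathcal N(Ja/\sigma,J)$ under the alternative.

Since $J\succeq J^\circ\succ0$, the matrix $J^\circ-J^\circ J^{-1}J^\circ$ is positive semidefinite. Let $\zeta$ be an independent centered Gaussian vector with this covariance. Then $J^\circ J^{-1}G_n+\zeta$ converges in law to $\mathcal N(J^\circ a/\sigma,J^\circ)$, which is the limit of $G_n$ in the two-map design.

Dividing the $k$th coordinate by $(J^\circ_{kk})^{1/2}$ gives the limit of $\vec S_n$. The AdaptSgenoLasso minimizes a strongly convex criterion and is a continuous function of $\vec S_n$, so the continuous mapping theorem applies. ■

## 10. Proof of the upper bounds in Theorem 4.3

### 10.1. *The design with $R$ rounds*

Take the search of Section 5.1, with $b=\lceil h^{-1/R}\rceil$. It ends within $R$ rounds. Its initial grid has at most $Th^{-1/R}+2$ markers, and its gaps have length at most $d=hb^{R-1}=O(K^{-1/R})$.

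Each later round uses on average at most $T(b-1)\le Th^{-1/R}$ markers. So the mean cost of the search is at most $RTh^{-1/R}+2$.

For large $K$, apply the search to the extreme proportion $\gamma'=A^{-1}(\kappa e^d)$. Theorem 5.1 gives $J\succeq A(\gamma')e^{-d}\Sigma=\kappa\Sigma$. Since $A'(\gamma)=z^2>0$, we have $\gamma'=\gamma+O(K^{-1/R})$. The cost is therefore at most $\gamma RT^{1-1/R}K^{1/R}+O(1)$. ■

### 10.2. *Study of one bisection search*

For an integer $m\ge1$, put $d=T/m$ and
$$\pi(d)=\frac{r(d)}d=e^{-d}\prod_{i\ge1}\cosh(d/2^i),\qquad\text{so that }\ 1-d\le\pi(d)\le1 .$$
If $m<K$, divide the chromosome into $m$ gaps as evenly as possible. Then repeatedly cut each discordant gap in two, again as evenly as possible. If $m\ge K$, type all markers. We claim that
$$\mathrm E[\vec M\vec M']\succeq\{\pi(d)-(L+4)h\}\,\Sigma,\tag{17}$$
$$\mathrm E[N]\le m+1+T\pi(d)\big\{1+(\log_2(K/m))_+\big\}.\tag{18}$$
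Both claims are clear when $m\ge K$, so we assume $m<K$.

For (17), take a chain as in Section 9.2. It has $w\le L+1$ steps. The length $|I_0|$ is within $h$ of $d$. By induction, $|I_i|$ and $d_i$ are within $h$ of $d/2^i$. In particular, $d/2^w\le2h$. The function $\log\cosh$ is 1-Lipschitz and vanishes at $0$, so
$$\log\pi_k\ge\log\pi(d)-h-wh-\sum_{i>w}d/2^i\ge\log\pi(d)-(L+4)h .$$
Now (16) gives (17).

For (18), the grid has $m+1$ markers. By concavity of $r$, it has on average at most $m\,r(d)=T\pi(d)$ discordant gaps. Cutting a discordant gap in two leaves exactly one discordant part. Each discordant gap of the grid therefore needs at most $1+\log_2(K/m)$ further markers.

### 10.3. *The sequential design*

Let $z'\le z$ be a threshold, chosen below, and discard the individuals with $|Z|\le z'$. For the others, put
$$\tilde s=\begin{cases}s&\text{if }|Z|>z,\\ 1&\text{if }z'<|Z|\le z,\end{cases}$$
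and run the search of Section 10.2 with $m=\lceil T\tilde s\sqrt L\,\rceil$.

Let $p=\pi(T/m)$ for retained individuals, and $p=0$ for discarded ones. On $\{|Z|>z'\}$,
$$1-p\le\frac1{\tilde s\sqrt L}.\tag{19}$$
Near the threshold, $s$ is of order $(|Z|-z)^{1/2}$. Hence $Z^2/s$ and $|\log s|$ are integrable on $\{|Z|>z\}$.

When $z'=z$, (19) shows that $\kappa-O(L^{-1/2})\le\mathrm E[Z^2p]\le\kappa$. On the band $z'<|Z|\le z$, we have $p\ge1/2$ as soon as $L\ge4$. By continuity, for large $K$ we can thus choose $z'$ such that
$$\mathrm E[Z^2p]=\kappa+(L+4)h,\qquad z-z'=O(L^{-1/2}).$$
With this choice, (17) gives $J\succeq\kappa\Sigma$.

It remains to bound the cost. By (19), $\mathrm E[(1-p)s^2]\le D/\sqrt L$. Also,
$$\mathrm E\big[p\,(1-Z^2/z^2)_+\big]=O\big((z-z')^2\big)=O(1/L).$$
Identity (5) then gives $\mathrm E[p]\le\gamma+D/\sqrt L+O(1/L)$.

For a retained individual, $(\log_2(K/m))_+\le L'+|\log_2(T\tilde s)|$, where $L'=L-\frac12\log_2L$ as before. Averaging (18) over $Z$,
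$$\begin{aligned}c&\le T\sqrt L\,\big\{D+\mathrm P(z'<|Z|\le z)\big\}+TL'\,\mathrm E[p]+O(1)\\&\le T\big\{\gamma L'+2D\sqrt L\big\}+O(1).\end{aligned}$$
This matches the lower bound of Section 8.4, and Theorem 4.3 is proved. ■
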